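# The Complexity of Preprocessing: One Network for Five Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each cost in a combinatorial optimization problem is known only to within a common tolerance $K$. The preprocessing problem asks whether a given element belongs to an optimal solution for some costs within that tolerance. Lai and Orlin proved this question NP-complete for shortest paths in acyclic networks, assignments, directed minimum $s$-$t$ cuts, and minimum cost node disjoint or arc disjoint directed cycles. We give a short proof of all five results, with $K=1$, from a single network. The network is obtained by listing a family of sets twice and joining equal elements. The proof needs no variable or clause gadgets, no flow decomposition, and no bounds from linear programming. It also avoids the Fortune–Hopcroft–Wyllie theorem, on which three of the five original proofs depend.

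**Key Words.** Preprocessing, Interval Costs, Network Optimization, Set Splitting

## 1. INTRODUCTION

An instance of a 0-1 optimization problem $\mathbf P$ consists of a ground set $J$, a family $\mathbf F$ of feasible subsets of $J$, and an integer cost vector $c$. The goal is to minimize $c(S)=\sum_{j\in S}c(j)$ over $S\in\mathbf F$. Given a tolerance $K$, we call a vector $d$ *admissible* if $|d(j)-c(j)|\le K$ for every $j\in J$.

### The Preprocessing Problem for P.

INSTANCE. An instance $(J,\mathbf F,c)$ of $\mathbf P$, a distinguished element $e\in J$, and an integer tolerance $K\ge0$.

QUESTION. Does $e$ belong to a feasible set that is optimal for some admissible $d$?

A negative answer allows $e$ to be discarded before the true costs are revealed. The subject of this paper is the following result.

**Main Theorem** (Lai and Orlin [11]). *Preprocessing is NP-complete for each of these problems: shortest $s$-$t$ path in an acyclic network, assignment, minimum cost node disjoint cycles, minimum cost arc disjoint cycles, and minimum $s$-$t$ cut. Paths, cycles and cuts are directed.*

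The original proof has two separate parts. Acyclic paths and assignments are treated by chaining variable gadgets and clause gadgets for 3-SAT. Cuts and cycles are treated by reductions from the directed two disjoint paths problem, whose NP-completeness is a substantial theorem of Fortune, Hopcroft and Wyllie [5]. The cut case also uses flow duality and flow decomposition. Membership in NP comes from size bounds for solutions of linear systems.

Our proof is simpler in three respects.

1. One network serves all five problems, and the theorem of [5] is not needed. The only hardness result assumed is that of Satisfiability.
2. The network has no gadgets. Apart from four nodes, it is two copies of the input, and its analysis needs no case distinction between kinds of literals or shortcuts.
3. Every optimality claim, including the one behind membership in NP, is proved by comparing feasible solutions directly.

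### Relation to Earlier Work.

Several devices below are due to Lai and Orlin [11]. The main one is the shortcut of cost $-2$ that jumps over the distinguished arc in a network of unit costs, so our treatment of paths and assignments is a leaner form of theirs. The node-splitting arcs of cost $-1$, the return arc for cycles, and the idea of putting unit capacity on a single path are also theirs. Our contribution is the symmetric network and the observation that it settles cycles and cuts as well. For cuts, the shortcuts take on a new role, as arcs too large to be cut.

Representing clauses by consecutive layers goes back to the work of Gabow, Maheshwari and Osterweil [6] on paths with forbidden pairs. Representing conflicts by chords appears in Bienstock [3] and, for directed graphs, in Bang-Jensen, Havet and Trotignon [2].

Related questions have been studied in a model where each element has its own cost interval. See Chanas and Zieliński [4], who proved hardness of recognizing possibly critical activities in acyclic networks, Karaşan, Pınar and Yaman [9], and Kasperski and Zieliński [10]. Ley and Merkert [12] study a variant in which weights can only increase. A hardness statement in these models does not by itself give hardness for a common tolerance. The extreme cost vector in our Theorem 1 is standard in this literature; see [8, 9, 10].

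Grüne et al. [8] recently proved $\Sigma_2^p$-completeness of interval preprocessing for a large class of NP-hard problems. For paths, assignments and cuts they refer to [11]. That paper contains the only proof of the whole Main Theorem known to us, and it is the proof with which we compare ours.

Section 2 fixes terminology and proves membership in NP. Section 3 builds the network and treats shortest paths. Section 4 treats assignments and cycles, Section 5 treats cuts, and Section 6 concludes.

## 2. NOTATION AND BACKGROUND

### Network Terminology

Networks, paths and cycles are directed, and a path or cycle is identified with its set of arcs. In the *node disjoint* (or *arc disjoint*) *cycle problem*, a feasible set is a union of cycles that pairwise share no node (or no arc). The empty union is allowed. An *assignment* is a perfect matching of a bipartite graph.

An *$s$-$t$ cut* $[S,\bar S]$ is a partition of the nodes with $s\in S$ and $t\in\bar S$. Its *forward arcs* are those from $S$ to $\bar S$. They form the corresponding feasible set, and their total cost is the *capacity* of the cut. In the cut problem, both $c$ and the admissible vectors are required to be nonnegative.

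Each of the five optimization problems in the Main Theorem has a polynomial time algorithm [1].

### Membership in NP

**Theorem 1.** *For each of the five problems, preprocessing belongs to NP.*

**Proof.** For a feasible set $S$, let $d^S$ give each element of $S$ its least admissible cost and every other element its greatest. For any feasible $T$ and admissible $d$,

$$d^S(S)-d^S(T)=d^S(S\setminus T)-d^S(T\setminus S)\le d(S\setminus T)-d(T\setminus S)=d(S)-d(T).$$

So if $S$ is optimal for some admissible vector, it is optimal for $d^S$. It suffices to guess a feasible $S$ containing $e$ and solve one instance with costs $d^S$. ♦

## 3. THE PREPROCESSING SHORTEST PATH PROBLEM ON ACYCLIC NETWORKS

All our reductions start from the following problem, shown NP-complete by Lovász [13]; see also [7, problem SP4].

### Set Splitting.

INSTANCE. Nonempty subsets $B_1,\dots,B_m$ of a finite set $X$, where $m\ge1$.

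QUESTION. Is there a *splitting*, that is, a red and blue coloring of $X$ in which every $B_i$ receives both colors?

The standard reduction from Satisfiability is immediate. Take the literals and one new element $f$. Form the set $\{x,\bar x\}$ for each variable $x$ and the set $C\cup\{f\}$ for each clause $C$. Call a literal true when its color differs from that of $f$. A coloring is then a splitting exactly when it describes a satisfying truth assignment.

### The Network.

The nodes of $G$ are arranged in the layers

$$\underbrace{\{s\},\ B_1,\ \dots,\ B_m,\ \{p\}}_{\text{left}},\qquad \underbrace{\{q\},\ B_1,\ \dots,\ B_m,\ \{t\}}_{\text{right}},$$

where each layer has its own copies of its elements. There are two kinds of arcs.

- An *ordinary arc* runs from each node to each node of the next layer.
- A *shortcut* runs from each left copy of an element to each right copy of the same element.

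The network is acyclic and can be built in polynomial time. In every reduction, the distinguished element is the ordinary arc $e=(p,q)$, and $K=1$.

The arcs from left to right are $e$ and the shortcuts, and no arc leads back. Hence every $s$-$t$ path uses exactly one of these arcs. Call an $s$-$t$ path *full* if it uses $e$. A full path is therefore just a choice of one node from each layer. A *chord* of a full path is a shortcut with both ends on the path.

**Lemma 1.** *A splitting exists if and only if some full path has no chord.*

**Proof.** Given a splitting, choose red elements on the left and blue elements on the right. Conversely, a chordless full path visits no element on both sides. Color red the elements it visits on the left, and color all others blue. ♦

**Theorem 2.** *Preprocessing for shortest paths in acyclic networks is NP-complete, even with $K=1$ and costs in $\{-2,1\}$.*

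**Proof.** Give the ordinary arcs of $G$ cost $1$ and the shortcuts cost $-2$. By Theorem 1 and Lemma 1, it suffices to show that a full path $P$ is shortest for some admissible $d$ exactly when it has no chord.

(a) Suppose that $P$ has no chord. Put $d=0$ on $P$ and $d=c+1$ elsewhere. We claim that every $s$-$t$ path $Q$ satisfies $d(Q)\ge0=d(P)$. The only negative arc that $Q$ can contain is a single shortcut, of cost $-1$. That shortcut has an end outside $P$. The other arc of $Q$ at that end is ordinary and is not in $P$, so it costs $2$. This proves the claim.

(b) Suppose that $P$ has a chord. Under any admissible $d$, the chord has negative cost and every arc of $P$ has nonnegative cost. Substituting the chord for the subpath between its ends gives a strictly cheaper path. ♦

**Remark.** Negative costs are only a convenience. Add to the cost of each arc the number of layers by which it advances. This adds the same constant to every $s$-$t$ path. Since a shortcut advances at least three layers, all admissible costs become nonnegative. Thus preprocessing for shortest paths with nonnegative costs is also NP-complete, on acyclic or on general networks, with membership in NP proved as in Theorem 1.

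## 4. THE PREPROCESSING ASSIGNMENT PROBLEM AND THE PREPROCESSING DISJOINT CYCLE PROBLEMS

**Theorem 3.** *Preprocessing is NP-complete for assignments, for node disjoint cycles, and for arc disjoint cycles, even with $K=1$ and costs in $\{-2,-1,1\}$.*

**Proof.** Theorem 1 gives membership in NP. Keep $G$ and the costs of Theorem 2, and add *extra arcs* of cost $-1$ as follows.

For either cycle problem, add the arc $(t,s)$. Every cycle uses it, so a disjoint family contains at most one cycle. For an $s$-$t$ path $Q$, put $E(Q)=\{(t,s)\}$.

For the assignment problem, add a loop at every node except $s$ and $t$. Form the bipartite graph with a node $u'$ for each $u\ne t$, a node $v''$ for each $v\ne s$, and an edge $u'v''$ of the same cost for each arc or loop $(u,v)$. An assignment is a set of arcs that leaves each node other than $t$ once and enters each node other than $s$ once. In other words, it is an $s$-$t$ path together with disjoint cycles covering the remaining nodes. Since $G$ is acyclic, these cycles are loops. For an $s$-$t$ path $Q$, let $E(Q)$ be the set of loops at the nodes outside $Q$.

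In all three problems, the nonempty feasible sets are thus exactly the sets $Q\cup E(Q)$.

Suppose that a splitting exists. Take a chordless full path $P$ and the vector $d$ from part (a) of the proof of Theorem 2, and put $d=0$ on the extra arcs. Every feasible set then costs at least $0$, while $P\cup E(P)$ costs $0$ and contains $e$.

Conversely, suppose that $P\cup E(P)$ contains $e$ and is optimal for an admissible $d$. If the full path $P$ had a chord, part (b) would give a cheaper path $Q$ using only nodes of $P$. Then $E(Q)\supseteq E(P)$. Since $d\le0$ on extra arcs, $Q\cup E(Q)$ would be cheaper than $P\cup E(P)$. So $P$ has no chord, and Lemma 1 gives a splitting. ♦

## 5. THE PREPROCESSING MINIMUM CUT PROBLEM

**Theorem 4.** *Preprocessing for minimum $s$-$t$ cuts is NP-complete, even on acyclic networks with $K=1$.*

**Proof.** Theorem 1 gives membership in NP. In $G$, give $e$ capacity $2$, every other ordinary arc capacity $1$, and every shortcut capacity $2|B_1|+2$.

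Suppose that a splitting exists, and let $P$ be a full path through red elements on the left and blue elements on the right. Put $d=1$ on $P$ and $d=c-1$ elsewhere. Every cut has a forward arc in $P$, and so has capacity at least $1$. Let $S$ consist of $s$, $p$, and all copies of red elements on both sides. No shortcut crosses $[S,\bar S]$, the only forward arc in $P$ is $e$, and ordinary arcs outside $P$ have capacity $0$. This cut has capacity $1$, so it is a minimum cut containing $e$.

Conversely, suppose that $e$ is a forward arc of a minimum cut $[S,\bar S]$ for an admissible $d$. No shortcut is a forward arc, since a shortcut has capacity at least $2|B_1|+1$, while the arcs leaving $s$ have total capacity at most $2|B_1|$.

We claim that every left layer meets $S$. Otherwise, take a left layer $L\subseteq\bar S$ and move all later left layers into $\bar S$. Every arc entering one of those layers starts in the preceding layer, which now lies in $\bar S$. So no forward arc is created. But $p$ has moved, so $e$ is no longer a forward arc. The capacity falls by at least $d(e)\ge1$, a contradiction.

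Symmetrically, every right layer meets $\bar S$: if one were contained in $S$, we could move all earlier right layers into $S$.

Now choose a node of $S$ from each left layer and a node of $\bar S$ from each right layer. A chord of the resulting full path would be a forward shortcut. So the path has no chord, and Lemma 1 gives a splitting. ♦

**Remark.** The definition of a cut in [11] also asks that both sides be connected when directions are ignored. Theorem 4 holds under that convention too. The cut built from a splitting has connected sides: $s$, $p$ and the red left nodes are connected by ordinary arcs, each red right node is attached to them by a shortcut, and the blue side is symmetric.

Moreover, in a connected network the convention does not change the minimum capacity. Given any cut, shrink $S$ to its component containing $s$, and then shrink the new $\bar S$ to its component containing $t$. Neither step creates a forward arc, and both sides end up connected. Hence the converse argument and Theorem 1 apply unchanged.

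## 6. SUMMARY AND CONCLUSIONS

Theorems 2, 3 and 4 together prove the Main Theorem. All numbers in the reductions are polynomially bounded, so the five problems are NP-complete in the strong sense.

The five results have a common cause. An optimal solution containing $e$ yields two choices of an element from each $B_i$, one on each side of $e$, and the shortcuts prevent any element from being chosen on both sides. The polynomial time algorithms of [11] for matroids and lattices are separate results and are not treated here.
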